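# *Duff* Revisited: A One-Step Invariant for the Smooth Sensitivity Utility Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Gillenwater and Muñoz Medina, which bounds the error of the exponential mechanism with their dataset-distance utility (*Duff*) in terms of smooth sensitivity. The proof checks that one inequality survives a step from a dataset to its neighbor, and then compares two weights. Its only analytic ingredient is $1+\beta\le e^\beta$. It needs no geometric series, conditioning, union bound or balancing of parameters, and it improves the theorem by a factor of two. We also show that the constant $e-1$ in the theorem is optimal.

## 1 Introduction

Publishing a statistic of personal data can reveal something about the people behind it. Differential privacy (DP) [5] limits this risk by randomizing what is published, and an analyst then needs to know how far the published value may be from the true one. The most informative answers depend on the dataset at hand, because many statistics are far more stable on typical data than in the worst case.

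Two standard tools exploit this stability. One scales additive noise to the *smooth sensitivity* of the statistic [10]. The other runs the *exponential mechanism* [9], scoring each candidate output by how much the data must change to produce it. Gillenwater and Muñoz Medina [6] call this score *Duff*. Their main theorem connects the two tools by bounding the error of the second in terms of smooth sensitivity.

Our aim is a proof of that theorem that can be checked at a glance. Sections 2 and 3 give the definitions and discuss earlier work. Section 4 states the result and compares our argument with the original one. The complete proof is Appendix A.1, which relies on no outside result.

## 2 Definitions

Fix a universe $\mathbb S$ of datasets, a statistic $T\colon\mathbb S\to[a,b]$ and a privacy parameter $\epsilon>0$. We write $\lambda$ for Lebesgue measure.

**Definition 1.** Two datasets are **neighbors** when they differ by the insertion or deletion of one element. A **step** is a move from a dataset to a neighbor. The **distance** $d(\mathcal S,\mathcal S')$ is the least number of steps leading from $\mathcal S$ to $\mathcal S'$.

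**Definition 2** ([10])**.** The **local sensitivity** $\mathsf{LS}(T,\mathcal S)$ is the supremum of $|T(\mathcal S')-T(\mathcal S)|$ over the neighbors $\mathcal S'$ of $\mathcal S$. For $\beta>0$, the **smooth sensitivity** is
$$\mathsf{SS}_\beta(T,\mathcal S)=\sup_{\mathcal S'}e^{-\beta d(\mathcal S,\mathcal S')}\,\mathsf{LS}(T,\mathcal S').$$

Thus, if $\mathcal S'$ can be reached from $\mathcal S$ in $k$ steps,
$$\mathsf{LS}(T,\mathcal S')\le e^{\beta k}\,\mathsf{SS}_\beta(T,\mathcal S).\tag{1}$$
We use nothing else about smooth sensitivity.

**Definition 3** ([9])**.** Let $u(x,\mathcal S)$ be a utility function. Its **sensitivity** $\Delta_u$ is the supremum of $|u(x,\mathcal S)-u(x,\mathcal S')|$ over outputs $x$ and neighbors $\mathcal S,\mathcal S'$. The **exponential mechanism** (EM) draws $X\in[a,b]$ with density proportional to $\exp\big(\epsilon u(x,\mathcal S)/(2\Delta_u)\big)$.

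An output of utility $-\infty$ has weight zero, and two utilities equal to $-\infty$ count as differing by zero. Like [6], we take for granted that the mechanism is defined: $u(\cdot,\mathcal S)$ is measurable, $\Delta_u>0$, and the total weight is positive.

## 3 Related work

Nissim et al. [10] introduced smooth sensitivity as a scale for additive noise. Hladík and Tětek [7] later improved the noise distribution. The tails of their density are a negative power of $1+\beta|z|/\mathsf{SS}_\beta$, and the same expression, multiplied by $\mathsf{SS}_\beta$, is the quantity that we track.

The EM with *Duff* is also known as the inverse sensitivity mechanism. Asi and Duchi [1] study it systematically and trace it to folklore and to Johnson and Shmatikov [8]. They bound its error by the local modulus of continuity, the largest change in $T$ within $k$ steps, and compare it with the smooth Laplace mechanism. Short analyses in terms of this modulus appear in [3, 11]. Variants built from sums of bounds on local sensitivities appear in [2, 4].

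To deduce the theorem of [6] from a modulus bound, one still has to pass to smooth sensitivity with the right constant. Multiplying the number of steps by the largest step gives $e$ where the theorem has $e-1$. The only earlier proof of the theorem as stated that we know of is the one in [6].

Two of our ingredients come from this literature. Comparing the weight of bad outputs with that of good outputs is the argument of McSherry and Talwar [9]. Applying (1) along a chain of neighbors is the starting point of [6]. Our contribution is the invariant that joins the two directly, which is an elementary induction of discrete Grönwall type.

## 4 *Duff* and a one-step invariant

**Definition 4** ([6])**.** *Duff* is the utility function
$$u_d(x,\mathcal S)=-\min\{d(\mathcal S,\mathcal S') : T(\mathcal S')=x\},$$
with $\min\emptyset=\infty$. For a fixed dataset $\mathcal S$, let $H_r=\{x\in[a,b] : u_d(x,\mathcal S)\ge -r\}$, and let $X$ be the output of the EM with utility $u_d$.

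### 4.1 Utility bounds

All proofs are in Appendix A. A bound with denominator zero is read as $+\infty$.

**Theorem 1.** *Let $\beta>0$ and $t$ satisfy $(e-1)\,\mathsf{SS}_\beta(T,\mathcal S)\le\beta t$, and put $\gamma=1/(2\beta)$. Then*
$$P\big(|X-T(\mathcal S)|>t\big)\le\frac{(b-a)\,e^{-\epsilon\gamma/2}}{\lambda(H_\gamma)}.\tag{2}$$

Theorem 1 of [6] takes $\beta=\beta^*(t/(e-1))$, where $\beta^*$ is the inverse of $\beta\mapsto\mathsf{SS}_\beta(T,\mathcal S)/\beta$. This is the case of equality in our hypothesis. Its conclusion is (2) with the right side doubled, so the statement above contains it.

Intuition: Write $s=\mathsf{SS}_\beta(T,\mathcal S)$, and follow the quantity $s+\beta\cdot(\text{change in }T)$ as the dataset moves away from $\mathcal S$. It starts at $s$ and stays below $se^{\beta k}$, because each step adds at most a fraction $\beta$ of that ceiling. A change larger than $t$ takes it past $es$, which requires more than $1/\beta$ steps.

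The high-probability bound of [6] follows by substitution. Here $W$ is the Lambert function, the inverse of $w\mapsto we^w$ on $[0,\infty)$.

**Corollary 1.** *Given $\eta,C>0$, let $w=W\big(\frac{\epsilon(b-a)}{C\eta}\big)$ and $\beta=\epsilon/(4w)$. Suppose that $\lambda(H_r)\ge Cr$ at $r=2w/\epsilon$. Then, with probability at least $1-\eta/2$,*
$$|X-T(\mathcal S)|<4(e-1)\,\frac{\mathsf{SS}_\beta(T,\mathcal S)}{\epsilon}\,w.$$

Because the invariant holds at every distance, it can also remove the length of the output range from the bound.

**Corollary 2.** *If $\epsilon\gamma>1$ in Theorem 1, then (2) also holds with $4t/(\epsilon\gamma-1)$ in place of $b-a$.*

### 4.2 Comparison with the original proof

The proof in [6] expands the error as a telescoping sum, bounds it by a geometric series, and sums the series. It then uses two further estimates of the exponential to make the result linear in the distance $K=-u_d(X,\mathcal S)$. One of these estimates holds only when $K\beta\le1$. The proof therefore splits on that event, takes a union bound, tunes $\beta$ to balance the two terms, and applies a separate tail proposition for the EM.

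The linearization is what creates the cases, and it is not needed. At the tuned value of $\beta$ the two events in the union bound coincide, which explains the extra factor of two. Our proof keeps the exponential and never forms the series. What remains is a two-sentence induction and one ratio of weights. The constant $e-1$ comes from the identity $s+(e-1)s=es$, and no other argument can lower it.

**Proposition 1.** *Fix $\epsilon>0$ and $0<c<e-1$. If $e-1$ is replaced by $c$, then Theorem 1 is false, even when the right side of (2) is multiplied by an arbitrary constant.*

## 5 Conclusion

We derived the utility theorem for *Duff* from an inequality that is checked one neighbor at a time, and halved its failure probability. The bound still involves $\lambda(H_\gamma)$, which has to be estimated separately for each statistic. It would be useful to have general conditions under which this measure is large.

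## Broader impact

We analyze an existing mechanism and leave its privacy guarantee unchanged. A shorter accuracy proof may make the mechanism easier to teach and to audit.

## References

[1] H. Asi and J. C. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.

[2] H. Asi and J. C. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. In *NeurIPS*, 2020.

[3] H. Asi, J. Ullman, and L. Zakynthinou. From robustness to privacy and back. arXiv:2302.01855, 2023.

[4] D. Durfee. Unifying Laplace mechanism with instance optimality in differential privacy. arXiv:2505.02798, 2025.

[5] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[6] J. Gillenwater and A. Muñoz Medina. Duff: A dataset-distance-based utility function family for the exponential mechanism. arXiv:2010.04235, 2020.

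[7] R. Hladík and J. Tětek. Smooth sensitivity revisited: Towards optimality. arXiv:2407.05067, 2024.

[8] A. Johnson and V. Shmatikov. Privacy-preserving data exploration in genome-wide association studies. In *KDD*, 2013.

[9] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[10] K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. In *STOC*, 2007.

[11] T. Steinke. Beyond global sensitivity via inverse sensitivity. differentialprivacy.org/inverse-sensitivity, 2023.

## A Proofs

Throughout, $s=\mathsf{SS}_\beta(T,\mathcal S)$.

### A.1 Proof of Theorem 1

**Theorem 1** (restated)**.** *If $(e-1)s\le\beta t$ and $\gamma=1/(2\beta)$, then $P(|X-T(\mathcal S)|>t)\le(b-a)e^{-\epsilon\gamma/2}/\lambda(H_\gamma)$.*

*Proof.* One step changes the distance to $T^{-1}(x)$ by at most $1$. Since distances are integers and $\Delta_{u_d}>0$, we have $\Delta_{u_d}=1$, so the output $x$ has weight $e^{\epsilon u_d(x,\mathcal S)/2}$.

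Every $\mathcal S'$ reached from $\mathcal S$ in $k$ steps satisfies
$$s+\beta\,|T(\mathcal S')-T(\mathcal S)|\le se^{\beta k}.\tag{3}$$
Indeed, the two sides are equal when $k=0$. A further step adds at most $\beta\,\mathsf{LS}(T,\mathcal S')\le\beta se^{\beta k}$ to the left side, by (1), and $(1+\beta)se^{\beta k}\le se^{\beta(k+1)}$.

If $|T(\mathcal S')-T(\mathcal S)|>t$, the left side of (3) exceeds $s+\beta t\ge es$, which forces $k>1/\beta=2\gamma$. So every output with error above $t$ has weight at most $e^{-\epsilon\gamma}$. Every output in $H_\gamma$ has weight at least $e^{-\epsilon\gamma/2}$. Hence
$$P\big(|X-T(\mathcal S)|>t\big)\le\frac{(b-a)\,e^{-\epsilon\gamma}}{\lambda(H_\gamma)\,e^{-\epsilon\gamma/2}}=\frac{(b-a)\,e^{-\epsilon\gamma/2}}{\lambda(H_\gamma)}.\qquad\blacksquare$$

This completes the proof of the main theorem. The remaining subsections prove the supplementary statements.

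### A.2 Proof of Corollary 1

Apply Theorem 1 with $t=(e-1)s/\beta=4(e-1)sw/\epsilon$ and $\gamma=2w/\epsilon$. The right side of (2) is at most
$$\frac{\epsilon(b-a)}{2Cwe^w}=\frac\eta2.$$
Since $X$ has a density, its error equals $t$ with probability zero, which gives the strict inequality. $\blacksquare$

### A.3 Proof of Corollary 2

We have $s>0$, since otherwise (3) would make $T(\mathcal S)$ the only output of positive weight. By monotonicity in $t$, we may assume that $t=(e-1)s/\beta$.

Put $v=1+\beta|x-T(\mathcal S)|/s$. By (3), the weight of $x$ is at most $v^{-\epsilon\gamma}$. The error of $x$ exceeds $t$ exactly when $v>e$, so these outputs have total weight at most
$$\frac{2s}{\beta}\int_e^\infty v^{-\epsilon\gamma}\,dv=\frac{2e}{e-1}\cdot\frac{t\,e^{-\epsilon\gamma}}{\epsilon\gamma-1}\le\frac{4t\,e^{-\epsilon\gamma}}{\epsilon\gamma-1}.$$
Divide by $\lambda(H_\gamma)e^{-\epsilon\gamma/2}$, as in A.1. $\blacksquare$

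### A.4 Proof of Proposition 1

Let the datasets be the finite multisets of points of $[0,1]$, and take $\mathcal S=\emptyset$. For a large integer $m$, put $\beta=1/(2m)$, so that $\gamma=m$. Define
$$h(\mathcal R)=\max\Big\{\min\{|\mathcal R|,m-1\},\ \sum_{y\in\mathcal R}y\Big\},\qquad f(\mathcal R)=\max\big\{0,\min\{h(\mathcal R),4m-h(\mathcal R)\}\big\}.$$
Let $T=g\circ f$, where $g(r)=(e^{\beta r}-1)/\beta$. Then $T(\emptyset)=0$, and $T$ maps onto $[a,b]=[0,g(2m)]$, an interval of length less than $4m$. Each $H_r$ is a finite union of continuous images of cubes, so $u_d(\cdot,\emptyset)$ is measurable.

A step changes $f$ by at most $1$, and $f(\mathcal R)\le|\mathcal R|=d(\emptyset,\mathcal R)$. Since $g$ is increasing and convex,
$$\mathsf{LS}(T,\mathcal R)\le g(|\mathcal R|+1)-g(|\mathcal R|)=e^{\beta|\mathcal R|}g(1),$$
with equality at $\mathcal R=\emptyset$. Thus $s=g(1)$, which tends to $1$ as $m\to\infty$.

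Datasets with fewer than $m$ elements give only finitely many values of $T$, so almost every output has utility at most $-m$. For $r\in[m-1,2m]$, a dataset of $\lceil r\rceil$ elements with sum $r$ has statistic $g(r)$, so $u_d(g(r),\emptyset)\ge-\lceil r\rceil$. As $g'\ge1$ on $[0,\infty)$, this gives $\lambda(H_m)\ge1$. The right side of (2) is therefore at most $4me^{-\epsilon m/2}$.

Now let $t=cs/\beta$, and fix $\theta\in(1/2,1)$ with $e^\theta-1>c$. For large $m$ we have $t<g(2\theta m)$ and $2\theta m+1\le2m$. The interval $[g(2\theta m),g(2\theta m+1)]$ has length at least $1$, and its points have error above $t$ and utility at least $-2\theta m-2$. Hence
$$P\big(|X-T(\emptyset)|>t\big)\ge\frac{e^{-\epsilon(\theta m+1)}}{4m\,e^{-\epsilon m/2}}.$$
The ratio of this probability to the right side of (2) is at least $e^{\epsilon((1-\theta)m-1)}/(16m^2)$, which tends to infinity with $m$. $\blacksquare$
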